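# Counting the vertices of facet polygons from two rows with one upper bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux and Weismantel studied the mixed-integer set given by two rows of a simplex tableau in which one non-basic variable has an upper bound. They showed that a facet in standard form, with positive coefficients on the unbounded variables, corresponds to a lattice point free polygon with at most five vertices, assuming that the rays of the unbounded variables positively span the plane. We give a short, self-contained proof by a dimension count. Each vertex gives one degree of freedom, the integer points remove at most four, and the upper bound removes at most one. Without the spanning assumption the same count gives six vertices, and an example shows that six can occur.

**Keywords** Mixed Integer Programming, Facets, Two Rows, Upper Bounds, Lattice Point Free Polygons

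## 1 Introduction

Let $N:=\{1,\dots,n\}$, $f\in\mathbb Q^2$, and let $r^j\in\mathbb Q^2\setminus\{0\}$ and $u_j\in\mathbb R_+\cup\{+\infty\}$ for $j\in N$. We study the set

$$P_{\rm I}:=\Big\{(x,s)\in\mathbb Z^2\times\mathbb R^n_+ : x=f+\sum_{j\in N}s_jr^j,\ \ s_j\le u_j \text{ for } j\in N\Big\}.$$

Write $B$ for the set of indices with $u_j<+\infty$, and $U:=N\setminus B$. An inequality $\alpha^Ts\ge1$ is in *standard form* if $\alpha\ge0$. With such an inequality one associates the planar set

$$L_\alpha:=\Big\{f+\sum_{j\in N}s_jr^j : 0\le s_j\le u_j \text{ for } j\in N,\ \ \alpha^Ts\le1\Big\}.$$

For $B=\emptyset$, Andersen, Louveaux, Weismantel and Wolsey [2] derived the facets of $\operatorname{conv}(P_{\rm I})$ from splits, triangles and quadrilaterals. Cornuéjols and Margot [5] determined which of these sets give facets. Basu, Hildebrand and Köppe [3] refined that description by tilting the edges of a lattice point free polygon.

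Upper bounds were considered by Andersen, Louveaux and Weismantel [1]. Their main result [1, Theorem 3] concerns $|B|=1$ and a facet in standard form with $\alpha_j>0$ for all $j\in U$. It says that $L_\alpha$ has at most five vertices. It is proved under the assumption, adopted in Sect. 4.1 of that paper, that

$$\operatorname{cone}(\{r^j\}_{j\in U})=\mathbb R^2. \tag{1}$$

The proof classifies the representations of integer points, reduces the equations that determine $\alpha$, excludes candidate vertices (Lemmas 5–17 and Theorem 1 of [1]), and ends with six cases. We know of no other proof.

In this paper we prove the theorem by counting functions on the boundary of $L_\alpha$. If $L_\alpha$ has $m$ vertices, the functions that are affine on each edge form a space of dimension $m$. At most four linear equations make such a function vanish at all integer points of $L_\alpha$. At most one more makes it come from an affine function of $s$. Under (1), the facet property forces a function satisfying all these equations to be zero. Hence $m\le5$. No result of [1] and no classification of lattice point free polygons is used, and rays may point in the same direction.

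The argument also shows what happens without (1). That assumption is presented in [1] as a simplification and is not part of the displayed statement of the theorem. It is in fact needed: read without it, the statement is false. We prove that the correct bound is then six, and we give a facet whose polygon is a hexagon.

Several ideas are borrowed. The set $L_\alpha$, its candidate vertices, and the plan of comparing unknowns with tightness equations come from [1, 2]. Our Lemma 3 is a geometric counterpart of [1, Lemma 15]. Functions that are affine on each edge play a role similar to the tilting space of [3]. The parity argument in Lemma 2 is the classical one from the theory of lattice point free sets [4, 6, 7, 8]. Our contribution is to make the count on the boundary of $L_\alpha$, where representations of integer points and the list of cases are no longer needed.

Sect. 2 describes $L_\alpha$ as the convex hull of two homothetic polygons. Sect. 3 counts the equations imposed by the integer points. In Sect. 4 we count the equations imposed by the upper bound and prove the theorem.

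## 2 Basic properties of $L_\alpha$

Throughout, $|B|\le1$, and $\alpha^Ts\ge1$ is a facet defining inequality for $\operatorname{conv}(P_{\rm I})$ in standard form with $\alpha_j>0$ for all $j\in U$. A variable with upper bound zero can be deleted without affecting $L_\alpha$ or the facet. We may therefore number the variables so that $u_j=+\infty$ for $j<n$ and $0<u_n\le+\infty$. Define

$$\pi(s):=f+\sum_{j\in N}s_jr^j,\qquad Q:=\{s\in\mathbb R^n_+ : s_n\le u_n,\ \alpha^Ts\le1\},$$

so that $L_\alpha=\pi(Q)$. Since $x=\pi(s)$ on $P_{\rm I}$, we regard $P_{\rm I}$ as a set of vectors $s\in\mathbb R^n$.

With the convention $1/0=+\infty$, let

$$t:=\min\{u_n,1/\alpha_n\},\qquad c:=1-\alpha_nt.$$

Then $0<t<+\infty$ and $0\le c\le1$. If $c>0$, then $B=\{n\}$ and $t=u_n$. Let $J:=\{0,1,\dots,n-1\}$, let $e_j$ be the $j$-th unit vector, and put

$$a^0:=0,\qquad a^j:=e_j/\alpha_j\quad(1\le j<n),\qquad b^j:=te_n+ca^j\quad(j\in J).$$

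Note that $\alpha^Ta^j=\alpha^Tb^j=1$ for $j\ge1$. In the plane, define

$$v^j:=\pi(a^j),\qquad K:=\operatorname{conv}(\{v^j\}_{j\in J}),\qquad h(x):=f+tr^n+c(x-f).$$

Then $v^0=f$ and $\pi(b^j)=h(v^j)$.

**Observation 1** *We have $Q=\operatorname{conv}(\{a^j,b^j\}_{j\in J})$, and hence $L_\alpha=\operatorname{conv}(K\cup h(K))$.*

**Proof:** On $Q$, the variable $s_n$ ranges over $[0,t]$. The section of $Q$ at $s_n=\tau$ is the convex hull of the points $\tau e_n+(1-\alpha_n\tau)a^j$ for $j\in J$. The $j$-th of these lies on the segment from $a^j$ to $b^j$. ■

If $K$ is a point or a segment, then $L_\alpha$ has at most four vertices, and every bound claimed in this paper holds. We may thus make the following assumption.

**Assumption 1** *The polygon $K$ is two-dimensional. Equivalently, two of the rays $r^1,\dots,r^{n-1}$ are linearly independent.*

We need two standard facts. We write $\partial L_\alpha$ for the boundary of $L_\alpha$.

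**Lemma 1**

*(i) The set $X_\alpha:=L_\alpha\cap\mathbb Z^2$ is contained in $\partial L_\alpha$.*

*(ii) The points of $P_{\rm I}$ with $\alpha^Ts=1$ affinely span the hyperplane $\{s\in\mathbb R^n:\alpha^Ts=1\}$.*

**Proof:** (i) An interior point $x$ of $L_\alpha$ can be written as $x=f+\lambda(\pi(s)-f)=\pi(\lambda s)$ with $s\in Q$ and $0\le\lambda<1$. If $x$ were integer, then $\lambda s$ would be a point of $P_{\rm I}$ violating $\alpha^Ts\ge1$.

(ii) Since the inequality defines a facet, it suffices to show that $P_{\rm I}$ affinely spans $\mathbb R^n$. For each $\tau\in[0,t]$, the set $f+\tau r^n+\operatorname{cone}(r^1,\dots,r^{n-1})$ contains arbitrarily large discs, and hence an integer point. So $s_n$ takes every value in $[0,t]$ on $P_{\rm I}$. Moreover, if $M$ is a common denominator of the rays, then $P_{\rm I}+Me_j\subseteq P_{\rm I}$ for all $j<n$. ■

**Example 1:** Let $\theta\in\{0,\tfrac34\}$, and consider the set with $s\in\mathbb R^4_+$, $s_4\le\tfrac12$ and

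$$x=\begin{pmatrix}1/2\\ \theta\end{pmatrix}+\begin{pmatrix}-1/2\\ -\theta\end{pmatrix}s_1+\begin{pmatrix}-1/2\\ 1-\theta\end{pmatrix}s_2+\begin{pmatrix}1/2\\ 1-\theta\end{pmatrix}s_3+\begin{pmatrix}1/2\\ -1-\theta\end{pmatrix}s_4\in\mathbb Z^2 .$$

By the first row, $s_3+s_4-s_1-s_2$ is an odd integer. Therefore

$$s_1+s_2+s_3+s_4\ge1 \tag{2}$$

is valid. The affinely independent points $e_1$, $e_2$, $e_3$ and $\frac12(e_3+e_4)$ are tight. They are feasible, with $x=(0,0)$, $(0,1)$, $(1,1)$ and $(1,0)$ respectively. The feasible point $5e_1$ is not tight, so (2) defines a facet. Here $t=c=\frac12$ and

$$K=\operatorname{conv}\{f,(0,0),(0,1),(1,1)\},\qquad h(x)=\tfrac12\big(x+(1,-1)\big).\qquad ■$$

## 3 Integer points on the boundary

Let $m$ be the number of vertices of $L_\alpha$. Let $A$ be the vector space of functions $g:\partial L_\alpha\to\mathbb R$ that are affine on each edge. Such a function is determined by its values at the vertices, and these values are arbitrary. Thus $\dim A=m$.

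The set $X_\alpha$ can be large, but it imposes few conditions on $A$.

**Lemma 2** *The functions in $A$ that vanish on $X_\alpha$ form a subspace of codimension at most four.*

**Proof:** For $x\in X_\alpha$, let $\delta_x$ be the linear form $g\mapsto g(x)$ on $A$. Among the sets $Y\subseteq X_\alpha$ for which $\{\delta_y\}_{y\in Y}$ is a basis of the span of these forms, choose one that minimizes $\sum_{y\in Y}\|y\|^2$. We must show that $|Y|\le4$.

Otherwise $Y$ contains distinct points $y,y'$ that are congruent modulo 2, say with $\|y\|\ge\|y'\|$. Their midpoint $z$ belongs to $X_\alpha$, and by Lemma 1(i) it lies on an edge. Since an edge is a face, it also contains $y$ and $y'$. Hence $\delta_z=\frac12(\delta_y+\delta_{y'})$, and replacing $y$ by $z$ gives another basis. But $\|z\|<\|y\|$, which contradicts the choice of $Y$. ■

## 4 The number of vertices of $L_\alpha$

We now prove the main result. Part (i) contains the theorem of [1].

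**Theorem 1** *Suppose $|B|\le1$. Let $\alpha^Ts\ge1$ be facet defining for $\operatorname{conv}(P_{\rm I})$ and in standard form, with $\alpha_j>0$ for all $j\in U$.*

*(i) If (1) holds, then $L_\alpha$ is a polygon with at most five vertices, and with at most four if $B=\emptyset$.*

*(ii) Whether or not (1) holds, $L_\alpha$ has at most six vertices. If it has six, then there is a bounded variable $s_n$, and $f$ or $f+u_nr^n$ is a vertex.*

Sect. 4.1 contains a geometric fact about $K$ and $h(K)$. We use it in Sect. 4.2 to pass from functions in $A$ to affine functions of $s$. The count is made in Sect. 4.3.

### 4.1 Invariant edges

Suppose $c>0$. Call an edge of $L_\alpha$ *invariant* if $h$ maps the line containing it to itself.

**Lemma 3** *Suppose $c>0$.*

*(i) At most two edges of $L_\alpha$ are invariant.*

*(ii) If $x\in K$ and both $x$ and $h(x)$ belong to $\partial L_\alpha$, then they lie on a common invariant edge.*

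**Proof:** (i) If $c=1$, then $h$ is the translation by $tr^n\ne0$, and the invariant lines are those parallel to $r^n$. If $c<1$, then $h$ is a homothety, and the invariant lines are those through its centre. A convex polygon has at most two edges parallel to a given direction, and at most two edges whose lines pass through a given point.

(ii) If $h(x)=x$, then every edge containing $x$ is invariant. Otherwise let $d:=h(x)-x$ and $\ell:=x+\mathbb Rd$. The line $\ell$ is invariant, because $h(x+\lambda d)=h(x)+c\lambda d$.

Suppose that some $y=x+\lambda d$ is interior to $K$. Then $y$ and $h(y)$ are interior to $L_\alpha$, so $\lambda\neq0$. If $\lambda<0$, then $x$ lies strictly between $y$ and $h(x)$. If $\lambda>0$, then $h(x)$ lies strictly between $x$ and $h(y)$. In either case one of $x$ and $h(x)$ is interior to $L_\alpha$, a contradiction.

Hence $\ell$ misses the interior of $K$, and $K$ lies in a closed half-plane bounded by $\ell$. Since $c>0$, this half-plane is mapped to itself by $h$, and so it contains $L_\alpha$. Thus $\ell\cap L_\alpha$ is an invariant edge containing $x$ and $h(x)$. ■

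### 4.2 Lifting functions from the boundary

**Definition 1** *A* lift *of $g\in A$ is an affine function $\beta:\mathbb R^n\to\mathbb R$ such that*

$$\beta(s)=g(\pi(s))\qquad\text{for all } s\in Q \text{ with } \pi(s)\in\partial L_\alpha. \tag{3}$$

**Lemma 4** *The functions in $A$ that have a lift form a subspace of codimension at most one. If $c=0$, then every function in $A$ has a lift.*

**Proof:** These functions clearly form a subspace. It suffices to check (3) at the points $a^j$ and $b^j$. Indeed, suppose that $s\in Q$ and $\pi(s)$ lies on an edge $E$, and write $s$ as a convex combination of these points. Those with positive weight are mapped into $E$, and $g$ is affine on $E$.

The $n+1$ points $a^0,\dots,a^{n-1},b^0$ are affinely independent, so an affine function can take arbitrary values on them. If $c=0$, then all $b^j$ equal $b^0$, and we are done.

Suppose $c>0$. Let $D:=\{j\in J : v^j,h(v^j)\in\partial L_\alpha\}$, and for $j\in D$ put

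$$\Delta_j(g):=g(h(v^j))-c\,g(v^j).$$

By Lemma 3(ii), we can assign to each $j\in D$ an invariant edge containing $v^j$ and $h(v^j)$. Suppose $j$ and $k$ are assigned the same edge. Since $g$ is affine on that edge and $h(v^j)-h(v^k)=c(v^j-v^k)$, we have $\Delta_j(g)=\Delta_k(g)$ for every $g\in A$. By Lemma 3(i), there are therefore at most two distinct linear forms among the $\Delta_j$. So at most one linear equation on $g$ ensures that all $\Delta_j(g)$ have a common value $\gamma$. (If $D=\emptyset$, take $\gamma:=0$.)

Let $g$ satisfy this equation. For each $j\in J$, choose numbers $p_j$ and $q_j$ with $q_j=cp_j+\gamma$ such that

$$p_j=g(v^j)\ \text{ if } v^j\in\partial L_\alpha,\qquad q_j=g(h(v^j))\ \text{ if } h(v^j)\in\partial L_\alpha .$$

For $j\in D$ this is possible because $\Delta_j(g)=\gamma$. For $j\notin D$ at most one of the two numbers is prescribed, and we solve for the other.

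Let $\beta$ be the affine function with $\beta(a^j)=p_j$ for $j\in J$ and $\beta(b^0)=q_0$. From $b^j-b^0=c(a^j-a^0)$ we get

$$\beta(b^j)=q_0+c(p_j-p_0)=q_j .$$

Thus (3) holds at the points $a^j$ and $b^j$, and $\beta$ is a lift of $g$. ■

### 4.3 The count

**Proof of Theorem 1:** Let $G$ be the space of functions in $A$ that vanish on $X_\alpha$ and have a lift. Lemmas 2 and 4 give

$$m\le5+\dim G,\qquad\text{and}\qquad m\le4+\dim G\ \text{ if } c=0. \tag{4}$$

For each vertex $v$ of $L_\alpha$, fix a point $w^v$ among the $a^j$ and $b^j$ with $\pi(w^v)=v$.

Let $g\in G$, and let $\beta$ be a lift of $g$. If $s\in P_{\rm I}$ and $\alpha^Ts=1$, then $s\in Q$ and $\pi(s)\in X_\alpha\subseteq\partial L_\alpha$, so $\beta(s)=g(\pi(s))=0$. By Lemma 1(ii), there is $\lambda\in\mathbb R$ such that $\beta(s)=\lambda(1-\alpha^Ts)$ for all $s$. Hence

$$g(v)=\lambda(1-\alpha^Tw^v)\qquad\text{for every vertex } v .$$

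It follows that $\dim G\le1$, and that $G=\{0\}$ if $\alpha^Tw^v=1$ for every vertex $v$.

(i) Suppose $\alpha^Tw^v<1$ for some vertex $v$. For small $\epsilon>0$ and all $j\in U$ we then have $w^v+\epsilon e_j\in Q$, and so $v+\epsilon r^j\in L_\alpha$. By (1), $v$ is interior to $L_\alpha$, which is absurd. Thus $G=\{0\}$, and (4) gives $m\le5$. If $B=\emptyset$, then $c=0$ and $m\le4$.

(ii) Since $\dim G\le1$, (4) gives $m\le6$. If $m=6$, then $c>0$ and $G\ne\{0\}$. The first condition gives $B=\{n\}$ and $t=u_n$. The second gives a vertex $v$ with $w^v\in\{a^0,b^0\}$, that is, $v=f$ or $v=f+u_nr^n$. ■

Each $w^v$ has at most one non-zero coordinate other than the last. Under (1), the polygon $L_\alpha$ is therefore unchanged when all but at most five suitably chosen variables among $s_1,\dots,s_{n-1}$ are deleted. This accounts for the six variables mentioned in [1].

The bounds five and six are both attained.

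**Example 1 (continued):** For $\theta=\frac34$ we have $r^1+r^2+2r^3=0$, and (1) holds. By Observation 1, the polygon of the facet (2) is the pentagon with vertices

$$(0,0),\quad(0,1),\quad(1,1),\quad(1,0),\quad(\tfrac12,-\tfrac12).$$

For $\theta=0$ the rays $r^1,r^2,r^3$ lie in the upper half-plane, and (1) fails. The point $h(f)=f+u_4r^4=(\frac34,-\frac12)$ now lies outside this pentagon, and $L_\alpha$ is the hexagon with vertices

$$(0,0),\quad(0,1),\quad(1,1),\quad(1,0),\quad(\tfrac34,-\tfrac12),\quad(\tfrac12,-\tfrac12).$$

All coefficients of (2) are positive, no two rays point in the same direction, and the four rays together positively span $\mathbb R^2$. So even these conditions cannot replace (1) in Theorem 1(i). ■

### 4.4 Conclusion

Under (1), the bound of five vertices is the sum of two numbers. Four comes from the parity classes of $\mathbb Z^2$, and one from the equation that links the two invariant edges. We have not rederived the finer list of configurations in [1, Sect. 4.3], which the bound does not require.

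Lemma 2 holds for every lattice point free polygon, whatever the number of upper bounds. To extend the count to $|B|\ge2$, one would have to bound the codimension in Lemma 4 when $Q$ is cut by several upper bounds. We leave this open.
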